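\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\def\E{\operatorname{\mathbf E}\nolimits}
\def\Q{\operatorname{\mathbf Q}\nolimits}
\def\med{\operatorname{med}}
\def\F{\mathcal F}
\def\Pe{P_{\rm e}}
\def\Ps{P_{\rm sp}}

\begin{document}

\begin{center}
{\large\bf On the Reliability Function for a Peak-Limited White Gaussian
Channel with Noiseless Feedback at All Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\begin{quotation}\small {\bf Abstract}--
A real white Gaussian channel of unlimited bandwidth is used for a fixed time
with noiseless instantaneous feedback. For every noise realization, the
time-averaged signal power is at most $A$ and the instantaneous power is at most
$\kappa A$. We find the reliability function for all $\kappa\ge1$ and all rates
below the capacity $C=A/2$. For $\kappa\le3/2$ it equals $(3+\kappa)A/9-8R$ up
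to the rate $C(1-\sqrt{2\kappa-2})^2/81$, and the sphere-packing exponent above
that rate. For $1<\kappa<3/2$ it is not convex. The value $3/2$ is an exact
threshold: for any $M\ge3$ messages and any duration, the infimum of the error
probability equals the sphere-packing bound if and only if $\kappa\ge3/2$. For a
fixed number $M\ge3$ of messages the exponent is also found in discrete time.
\end{quotation}}
{\begin{quotation}\small
{\it Key words:} reliability function, noiseless feedback, Gaussian channel,
peak power.
\end{quotation}}

\section{Introduction and Main Results}

One of $M$ equiprobable messages is to be sent during a time $n$ over the channel
\begin{equation}\label{chan}
Y(t)=\int_0^t u_m(s)\,ds+W(t),\qquad 0\le t\le n.
\end{equation}
Here $W$ is a standard Wiener process and $m$ is the message. Because of the
feedback, the signal $u_m(t)=u_m(t,Y)$ may be any progressively measurable
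functional of the output. For every message and every output path we require
\begin{equation}\label{constr}
\int_0^n u_m^2(t)\,dt\le An,\qquad u_m^2(t)\le\kappa A,\quad 0\le t\le n.
\end{equation}
The number $\kappa\ge1$ is the \emph{peak factor}. At time $n$ the receiver
names one message.

By Brownian scaling, the infimum of the average error probability over all codes
depends only on $M$, on the energy $E=An$ and on $\kappa$. Denote it by
$\Pe(M,E,\kappa)$. Put $C=A/2$ and define
$$
F(R,\kappa)=\lim_{n\to\infty}\frac1n\ln
\frac1{\Pe(\lceil e^{Rn}\rceil,An,\kappa)},\qquad
F_M(\kappa)=\lim_{n\to\infty}\frac1n\ln\frac1{\Pe(M,An,\kappa)},
$$
where $0<R<C$. The existence of these limits is part of what we prove.

The problem comes from a comparison made by Burnashev \cite[Remark 3]{Bur22}. On
a binary symmetric channel (BSC) with feedback, three messages have a smaller
exponent than two, namely $-\ln(p^{1/3}q^{2/3}+p^{2/3}q^{1/3})$, where $p=1-q$
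is the crossover probability \cite{Ber,Bur22}. As $p\to1/2$, the ratio of the
two exponents tends to $8/9$. On a Gaussian channel with only the first
constraint in \eqref{constr} there is no such loss: Pinsker \cite{Pin} showed
that any fixed number of messages has the exponent $A/2$ (see also \cite{XK}).
Burnashev explains the contrast by the occasional use of very strong signals. We
ask how strong they must be, and what is lost at each rate when they are weaker.

We recall what else is known. Without feedback, the reliability function of
\eqref{chan} equals $C/2-R$ for $R\le C/4$. For $R\ge C/4$ it equals the
sphere-packing exponent $(\sqrt C-\sqrt R)^2$ \cite{Gal}. Under a pathwise
energy constraint, feedback cannot beat the sphere-packing exponent \cite{Pin},
and it is useless for two messages \cite{SWWZ}. The Schalkwijk--Kailath scheme
was analysed under this constraint in \cite{Wyn}. Much smaller error
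probabilities are possible if only the expected energy is bounded \cite{GN} or
if the decoding time is random \cite{SB}; neither is allowed here. For the BSC,
Zigangirov \cite{Zig} and Burnashev \cite{Bur88} gave feedback strategies that
reach the sphere-packing exponent on an interval of rates, but their bounds
leave a gap at small positive rates. Recently Zong \cite{Zong} characterized the
feedback reliability function of finite discrete memoryless channels through a
game. We know of no earlier determination of $F(R,\kappa)$ at small positive
rates for a finite $\kappa$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and
density. The sphere-packing bound has the following nonasymptotic form.

\medskip
{\bf Proposition.} {\it For all $M\ge2$, $E>0$ and $\kappa\ge1$,}
\begin{equation}\label{sp}
\Pe(M,E,\kappa)\ge\Ps(M,E):=\Phi\bigl(\Phi^{-1}(1-1/M)-\sqrt E\bigr).
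\end{equation}

We do not claim this bound as new. Without feedback it appears in \cite{PPV},
and the comparison that extends it to adaptive signals is known (see
\cite{Pin,SWWZ} and, in the language of differential privacy, \cite{ST}).

Our main result gives the whole reliability function.

\medskip
{\bf Theorem 1.} {\it Let $1\le\kappa\le3/2$ and
$R_\kappa=C\bigl(1-\sqrt{2\kappa-2}\bigr)^2/81$. Then
\begin{equation}\label{main}
F(R,\kappa)=
\begin{cases}
\dfrac{3+\kappa}{9}\,A-8R, & 0<R\le R_\kappa,\\[2mm]
(\sqrt C-\sqrt R)^2, & R_\kappa<R<C.
\end{cases}
\end{equation}
If $\kappa\ge3/2$, then $F(R,\kappa)=(\sqrt C-\sqrt R)^2$ for all $0<R<C$. For
every $\kappa\ge1$,}
\begin{equation}\label{zero}
F_3(\kappa)=F_4(\kappa)=\ldots=\lim_{R\to0}F(R,\kappa)
=A\min\Bigl\{\frac{3+\kappa}{9},\frac12\Bigr\}.
\end{equation}

{\it Remark 1.} For $\kappa=1$ the zero-rate value is $8C/9$, in agreement with
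the BSC as $p\to1/2$, and the line in \eqref{main} is tangent to the
sphere-packing curve at $R=C/81$. For $1<\kappa<3/2$ the line crosses the curve.
At $R_\kappa$ the slope drops from $-8$ to $1-9/(1-\sqrt{2\kappa-2})$, so
$F(\cdot,\kappa)$ is not convex.

{\it Remark 2.} The number $3/2$ has a simple origin. When three messages are
equally likely, no energy is wasted only if their signals sum to zero. Real
signals of equal modulus cannot do this. The cyclic shifts of $(1,-1,0)$ can,
but each message is then silent for a third of the time.

\medskip
The same threshold governs the error probability itself, at every finite energy.

\medskip
{\bf Theorem 2.} {\it Let $M\ge3$ and $E>0$.

{\rm(a)} The equality $\Pe(M,E,\kappa)=\Ps(M,E)$ holds if and only if
$\kappa\ge3/2$.

{\rm(b)} Let $Y$, $W$ and $u_m$ in \eqref{chan} take values in $\mathbb R^2$.
Then the infimum of the error probability over codes of constant envelope,
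$\|u_m(t)\|^2\equiv A$, equals $\Ps(M,An)$.}

\medskip
Thus a peak power $1.76$ dB above the average gives everything that stronger
signals can give. With two quadrature components, phase modulation alone does so.

The codes in Theorems 1 and 2 use the feedback at finitely many instants, but we
place no bound on their number. For a fixed number of messages the bandwidth
does not affect the exponent.

\medskip
{\bf Theorem 3.} {\it Consider the discrete-time channel $y_i=x_i+\xi_i$,
$i=1,\ldots,n$, with independent $\mathcal N(0,1)$ noises, noiseless feedback,
and the pathwise constraints $\sum_ix_i^2\le An$, $x_i^2\le\kappa A$. For every
$A>0$, $\kappa\ge1$ and fixed $M\ge3$, its best error exponent equals
$A\min\{(3+\kappa)/9,1/2\}$.}

\medskip
In \S\,2 we prove the Proposition in a form that identifies the case of
equality. In \S\,3 we bound the error probability for three messages from below,
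and in \S\,4 we prove Theorem 2. The transmission strategy for Theorem 1 is
built in \S\,5, and the proof of that theorem is completed in \S\,6. Theorem 3
is proved in the Appendix. Only standard facts of stochastic calculus are assumed.

\section{Proof of Proposition}

Rescale time by the factor $\kappa A$. From now on the duration is $T=\kappa E$,
and the constraints are
\begin{equation}\label{norm}
|u_m(t)|\le1,\qquad \int_0^Tu_m^2(t)\,dt\le E.
\end{equation}
Let $\Q$ be the measure under which $Y(t)$, $t\ge0$, is a standard Wiener
process, and let $(\F_t)$ be its filtration. \emph{All expectations $\E$ are
taken under $\Q$.} Signals are zero where they have not been defined. Put
$$
X_m(t)=\int_0^tu_m\,dY,\qquad
Z_m(t)=\exp\Bigl\{X_m(t)-\frac12\int_0^tu_m^2\,ds\Bigr\},
$$
and write $X_m,Z_m$ for the final values. By Girsanov's theorem, the output law
for message $m$ has density $Z_m$ with respect to $\Q$. Hence a code with
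decoding sets $\mathcal D_m$ and error probability $P$ satisfies
\begin{equation}\label{ml}
MP=\sum_m\E[Z_m;\mathcal D_m^c]\ge\E\Bigl[\sum_mZ_m-\max_mZ_m\Bigr],
\end{equation}
with equality for maximum likelihood decoding.

Let $\tau\le T$ be a stopping time. Suppose that the energy of $u_m$ after
$\tau$ is at most $r^2$, where $r\ge0$ is bounded and $\F_\tau$-measurable. We
can \emph{complete} the signal by continuing it after time $T$, at a constant
nonzero value, until this energy is exactly $r^2$. This does not change the
probability of any event in $\F_T$. For the completed signal the variable
$\zeta=\int_\tau^\infty u_m\,dY$ satisfies
$\E[e^{c\zeta-c^2r^2/2}\mid\F_\tau]=1$ for all real $c$. So, given $\F_\tau$, it
has the law $\mathcal N(0,r^2)$.

Complete all signals to total energy $E$. Then $X_m\sim\mathcal N(0,E)$ and
$Z_m=e^{X_m-E/2}$. Put
\begin{equation}\label{B}
a_0=\sqrt E\,\Phi^{-1}(1-1/M),\qquad \mathcal B_m=\{X_m>a_0\}.
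\end{equation}
We have $\E[Z_m;\mathcal B_m]=1-\Ps(M,E)$ and
$\sum_m\Q(\mathcal B_m)=1=\sum_m\Q(\mathcal D_m)$. Therefore
\begin{equation}\label{ident}
\begin{aligned}
P-\Ps(M,E)&=\frac1M\sum_m\E\bigl[(Z_m-e^{a_0-E/2})
(1_{\mathcal B_m}-1_{\mathcal D_m})\bigr]\\
&=\frac{e^{-E/2}}M\sum_m\E\bigl[|e^{X_m}-e^{a_0}|\,
|1_{\mathcal B_m}-1_{\mathcal D_m}|\bigr]\ge0,
\end{aligned}
\end{equation}
which proves \eqref{sp}. $\triangle$

\medskip
The law of $X_m$ has no atoms and does not depend on the code. So for a sequence
of codes with fixed $M$ and $E$, identity \eqref{ident} gives
\begin{equation}\label{crit}
P\to\Ps(M,E)\quad\Longleftrightarrow\quad
\E|1_{\mathcal B_m}-1_{\mathcal D_m}|\to0\ \text{ for every }m.
\end{equation}
Formulas \eqref{ident} and \eqref{crit} hold for signals in $\mathbb R^2$, with
the same proof. We also need a conditional bound for two messages.

\medskip
{\bf Lemma 1.} {\it Let $\tau\le T$ be a stopping time. Let $r_k,r_j\ge0$ and
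$y$ be bounded and $\F_\tau$-measurable. If the energies of $u_k,u_j$ after
$\tau$ are at most $r_k^2,r_j^2$, then}
$$
\E[\min(Z_k,Z_j)\mid\F_\tau]\ge
\min\bigl\{Z_k(\tau)\Phi(-y-r_k),\ Z_j(\tau)\Phi(y-r_j)\bigr\}.
$$

{\bf Proof.} Let $\mathcal A\in\F_T$ and $m\in\{k,j\}$. Complete $u_m$ to energy
$r_m^2$ after $\tau$. Wherever $\Q(\mathcal A\mid\F_\tau)\ge\Phi(z)$, we have
$$
\E[Z_m1_{\mathcal A}\mid\F_\tau]
=Z_m(\tau)\E[e^{\zeta-r_m^2/2}1_{\mathcal A}\mid\F_\tau]
\ge Z_m(\tau)\Phi(z-r_m).
$$
This is trivial for $r_m=0$. For $r_m>0$ it holds because the least favourable
event is $\{\zeta\le r_mz\}$. Now take $\mathcal A=\{Z_k(T)\le Z_j(T)\}$. Either
$\Q(\mathcal A\mid\F_\tau)\ge\Phi(-y)$ or
$\Q(\mathcal A^c\mid\F_\tau)\ge\Phi(y)$. Apply the inequality to
$(k,\mathcal A)$ in the first case and to $(j,\mathcal A^c)$ in the second.
$\triangle$

\section{Lower bound for three messages}

Denote by $\med$ the middle one of three numbers.

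\medskip
{\bf Lemma 2.} {\it Let $E\le T\le3E/2$. For any three signals satisfying
\eqref{norm},}
$$
\E\med(Z_1,Z_2,Z_3)\ge\frac{e^{-(3E+T)/9}}{3+4\sqrt T}.
$$

The geometric mean of the three likelihoods is the quantity behind the BSC
exponent of \cite{Ber,Bur22}. We correct it for the unspent energy and follow it
until one message has a prescribed lead. At that moment we apply Lemma 1.

\medskip
{\bf Proof.} If $|v_1|,|v_2|,|v_3|\le c$, then
\begin{equation}\label{cube}
(v_1+v_2+v_3)^2\ge v_1^2+v_2^2+v_3^2-2c^2.
\end{equation}
Indeed, $v_1v_2+v_1v_3+v_2v_3$ is affine in each variable, and it is at least
$-c^2$ at the vertices of the cube.

For $0\le t\le T$ define the continuous adapted processes
$$
r_m(t)=\min\Bigl\{E-\int_0^tu_m^2\,ds,\ T-t\Bigr\}^{1/2},\qquad
\ell_m(t)=\ln Z_m(t)-\frac{r_m^2(t)}2,
$$
$$
\bar\ell=\frac{\ell_1+\ell_2+\ell_3}3,\qquad
\Gamma(t)=\sum_mr_m^2(t)-2(T-t),\qquad y=\frac13\sqrt{\max(\Gamma,0)}.
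$$
The energy of $u_m$ after time $t$ is at most $r_m^2(t)$.

{\it Step 1.} For almost all $t$ the number $c_m=-(r_m^2)'$ equals $u_m^2$ or
$1$, so $c_m\ge u_m^2$. With $\bar u=(u_1+u_2+u_3)/3$ we get
$$
d\Bigl(\bar\ell+\frac{\Gamma}{18}\Bigr)=\bar u\,dY-\frac{\bar u^2}2\,dt
+\Bigl[\frac{(\sum u_m)^2-\sum u_m^2+2}{18}+\frac{\sum(c_m-u_m^2)}9\Bigr]dt.
$$
The bracket is nonnegative by \eqref{cube}. The first two terms give the
logarithm of a martingale of mean one. Hence for every stopping time $\tau\le T$
\begin{equation}\label{sub}
\E e^{\bar\ell(\tau)+\Gamma(\tau)/18}\ge e^{-E/2+(3E-2T)/18}=e^{-(3E+T)/9}.
\end{equation}

{\it Step 2.} Let $\tau$ be the first time at which
$$
\max_k\bigl(\ell_k-\bar\ell-y^2-r_ky\bigr)\ge0.
$$
At $t=0$ this maximum is at most zero. Since $\Gamma(0)\ge0$ and $\Gamma(T)=0$,
the process $\Gamma$ has a first zero in $[0,T]$. There $y=0$ and the maximum is
at least zero. Consequently $\tau\le T$, and at time $\tau$ we have
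$\Gamma=9y^2\ge0$ and, for some $k$,
\begin{equation}\label{lead}
\ell_k-r_ky=\bar\ell+y^2.
\end{equation}

From now on $r_m,\ell_m,\Gamma,y$ are taken at time $\tau$. Let $i,j$ be the
other two indices. From $\Gamma\ge0$ we get
$r_i^2+r_j^2\ge2(T-\tau)-r_k^2\ge r_k^2$, so $r_i+r_j\ge r_k$. Inequality
\eqref{cube} for $(r_i,r_j,-r_k)$, with $c^2=T-\tau$, now gives
$r_i+r_j-r_k\ge\sqrt\Gamma=3y$. By \eqref{lead},
$$
(\ell_i+r_iy)+(\ell_j+r_jy)=2\bar\ell-y^2+(r_i+r_j-r_k)y\ge2(\bar\ell+y^2).
$$
So one of these two indices, say $j$, satisfies
\begin{equation}\label{rival}
\ell_j+r_jy\ge\bar\ell+y^2.
\end{equation}

{\it Step 3.} For all real $z$ we have $\Phi(-z)\ge e^{-z^2/2}/(3+3|z|)$. Also
$r_m\le\sqrt T$ and $y\le\sqrt T/3$. The median is at least $\min(Z_k,Z_j)$.
Therefore Lemma 1, \eqref{lead} and \eqref{rival} give
$$
\E[\med(Z_1,Z_2,Z_3)\mid\F_\tau]\ge
\frac{e^{\min\{\ell_k-r_ky,\ \ell_j+r_jy\}-y^2/2}}{3+4\sqrt T}
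\ge\frac{e^{\bar\ell+\Gamma/18}}{3+4\sqrt T}.
$$
Take expectations and use \eqref{sub}. $\triangle$

\medskip
For any family of disjoint triples of messages, $\sum_mZ_m-\max_mZ_m$ is at
least the sum of the medians of the triples. Since $\lfloor M/3\rfloor\ge M/5$
for $M\ge3$, formula \eqref{ml} and Lemma 2 yield
\begin{equation}\label{low3}
\Pe(M,E,\kappa)\ge\frac{e^{-(3+\kappa)E/9}}{5(3+4\sqrt{\kappa E})},
\qquad M\ge3,\quad 1\le\kappa\le3/2.
\end{equation}

\section{Proof of Theorem 2}

An \emph{$h$-block} is a collection of $M$ nonrandom piecewise constant signals
on a common interval, each of amplitude at most $1$ and energy exactly $h$. It
is \emph{balanced} for weights $w_m\ge0$ if $\sum_mw_mu_m(t)\equiv0$.

Our codes are sequences of blocks, each chosen as a Borel function of the past
output. Under $\Q$, given the past, the increments $\Delta X_m$ over an
$h$-block are jointly Gaussian, each with the law $\mathcal N(0,h)$. For a
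balanced block, $\sum_mw_m\Delta X_m=0$. Between blocks all messages have spent
the same energy. \emph{In this section and the next, $t$ denotes this spent
energy}, and $X_m(t)$ is the corresponding value of the integral.

\medskip
{\bf Lemma 3.} {\it If no weight exceeds half of the total weight, then for
every $h>0$ there is a balanced $h$-block of duration $3h/2$. For signals in
$\mathbb R^2$ there is one of duration $h$ with $\|u_m(t)\|\equiv1$.}

\medskip
{\bf Proof.} We may assume that the total weight is $1$. Let $j$ be the smallest
index with $w_1+\ldots+w_j>1/2$. The groups $\{m<j\}$, $\{j\}$ and $\{m>j\}$
have weights $V_1,V_2,V_3\le1/2$. All messages of a group will use the same
signal. The numbers $V_k$ are the sides of a possibly degenerate triangle, and
in $\mathbb R^2$ we use the unit vectors along its sides, taken in cyclic order.

Consider real signals. If some $V_k=1/2$, that group sends $+1$ and the others
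send $-1$ for a time $h$. Otherwise the triangle is nondegenerate. For each $k$,
with $i,l$ the other two indices, the pattern
$$
u_i=1,\qquad u_l=-1,\qquad u_k=b_k:=(V_l-V_i)/V_k
$$
is balanced, and $|b_k|<1$. Put $J=\sum_k(1-b_k^2)^{-1}\ge3$ and $c=h/(J-1)$.
Use the $k$th pattern for a time $c/(1-b_k^2)$. Every group spends the energy
$cJ-c=h$, and the total time is $hJ/(J-1)\le3h/2$. In both cases the block is
padded with zeros. $\triangle$

\medskip
{\it Sufficiency in} (a), {\it and part} (b). The code keeps a sum of tail
probabilities almost constant. This is a Gaussian version of Berlekamp's
conservation of volume \cite{Ber}.

Fix $t_1\in(0,E)$ and divide $[0,t_1]$ into steps of length $h$. With $a_0$ from
\eqref{B}, put at each grid point $t$
$$
z_m=\frac{X_m(t)-a_0}{\sqrt{E-t}},\qquad w_m=\varphi(z_m),\qquad
S(t)=\sum_m\Phi(z_m).
$$
If the weights $w_m$ satisfy the condition of Lemma 3, send a balanced
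$h$-block. If not, let all messages send the same unit signal for a time $h$.
After $t_1$, all messages spend their remaining energy on the same unit signal.
The decoder selects the largest $X_m(E)$. This code satisfies the constraints in
(a) with $\kappa=3/2$, or those in (b), respectively.

Under $\Q$ each $X_m$ is a Gaussian random walk, and $\Phi(z_m)$ is the
conditional probability of $\mathcal B_m$ given the past. Thus $S$ is a
martingale with $S(0)=1$. We claim that $S(t_1)\to1$ in probability as $h\to0$.

The function $I=\varphi\circ\Phi^{-1}$ satisfies $I(0)=0$, $I(p)=I(1-p)$ and
$I''=-1/I<0$. So it is strictly subadditive. If $S=1$, then, since $M\ge3$,
$$
w_m=I\Bigl(\sum_{j\ne m}\Phi(z_j)\Bigr)<\sum_{j\ne m}w_j\quad\text{for all }m.
$$
By compactness, for every $K$ there is $\delta>0$ such that the condition of
Lemma 3 holds whenever $\max_m|z_m|\le K$ and $|S-1|\le\delta$. Any smaller
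$\delta$ also works. Let $\tau$ be the first grid point at which one of these
two inequalities fails, and let $\tau=t_1$ if there is none.

Before $\tau$ all blocks are balanced. The term linear in $\Delta X$ therefore
vanishes in Taylor's formula for $S$, and
$$
|S(t+h)-S(t)|\le c\,(h+\|\Delta X\|^2),\qquad c=c(M,E-t_1).
$$
Martingale increments are orthogonal, so $\E(S(\tau)-1)^2=O(h)$. Hence
$$
\Q\{|S(t_1)-1|>\delta\}\le\frac{O(h)}{\delta^2}
+M\Q\Bigl\{\sup_{t\le t_1}\frac{|Y(t)-a_0|}{\sqrt{E-t}}>K\Bigr\}.
$$
The last term does not depend on $h$ and tends to zero as $K\to\infty$. This
proves the claim. Since $0\le S\le M$, we also have $\E|S(t_1)-1|\to0$.

Let $N=\sum_m1_{\mathcal B_m}$. Then
$$
\E|N-S(t_1)|\le M\E\Bigl|1_{\{Y(E)>a_0\}}
-\Phi\Bigl(\frac{Y(t_1)-a_0}{\sqrt{E-t_1}}\Bigr)\Bigr|,
$$
and the right-hand side tends to zero as $t_1\to E$. Choosing first $t_1$ and
then $h$, we make $\Q\{N\ne1\}$ arbitrarily small. On the event $\{N=1\}$ the
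sets $\mathcal D_m$ and $\mathcal B_m$ coincide. By \eqref{crit}, the error
probability tends to $\Ps(M,E)$.

\medskip
{\it Necessity in} (a). Let $\kappa<3/2$, and suppose that the error
probabilities of some sequence of codes tend to $\Ps(M,E)$. Multiply all signal
functionals, with their completions, by a constant $\rho$, and keep the decoding
sets. The new codes have energy bound $\rho^2E$ and the same peak factor. Both
$X_m$ and $a_0$ are multiplied by $\rho$, so the sets $\mathcal B_m$ do not
change. Applying \eqref{crit} in both directions, we get
$\Pe(M,\rho^2E,\kappa)=\Ps(M,\rho^2E)$ for every $\rho>0$. As $\rho\to\infty$
the right-hand side is $\exp\{-\rho^2E/2+o(\rho^2)\}$. This contradicts
\eqref{low3}, because $(3+\kappa)/9<1/2$. $\triangle$

\section{Transmission strategy for $1\le\kappa\le3/2$}

{\bf Lemma 4.} {\it Let $M\ge3$, $1\le\kappa\le3/2$, $0<s\le1$ and
$0<\varepsilon\le1/16$. Put
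$$
L=\ln M,\quad D=(3-2\kappa)E,\quad \sigma=\max\{s,1/9\},\quad
G=\max\Bigl\{\frac Ls+\frac{sE}2,\ \frac L\sigma+\frac{\sigma D}2\Bigr\}.
$$
Then}
\begin{equation}\label{up}
\ln\Pe(M,E,\kappa)\le G-L-\frac E2+2\varepsilon E+\frac4{\varepsilon^2}
+\frac{2\varepsilon}s+\ln\frac2\varepsilon.
\end{equation}

The strategy balances weights attached to the messages. For unlikely messages
the weights are essentially powers of the likelihoods, as in \cite{Zig,Bur88}.
Here two powers are used at once, and the leading messages receive separate
weights that depend on the time left. The weights are the gradient of a
potential whose general form, a minimum over a common shift, is that of the
optimized certainty equivalent \cite{BT}.

\medskip
{\bf Proof.} The code has two stages. Stage I covers the energies $0\le t\le D$.
It uses $h$-blocks of duration $h$ in which each message sends a constant
$v_m=\pm1$. Stage II covers $D\le t\le E$ and uses $h$-blocks of duration
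$3h/2$. The total duration is $D+3(E-D)/2=\kappa E$, as required. Each stage is
divided into equal small steps $h$, and an empty stage is omitted.

{\it Step 1: the potential.} Let $w=2/\varepsilon^2$. Fix a smooth function $k$
with $k(x)=0$ for $x\le0$, $k'(x)=1$ for $x\ge w$, and
$0\le k''\le\varepsilon^2$. Then $k(x)\ge\max(x,0)-w$. For $0<r\le1$ put
$g_r(x)=(\varepsilon/r)\ln(1+e^{rx})$. This function satisfies
\begin{equation}\label{g}
0<g_r'<\varepsilon,\qquad 0<g_r''\le rg_r',\qquad
g_r'(x)\ge\varepsilon/2\ \text{ for }x\ge0.
\end{equation}
Let $\chi=1$ and $d=D-t$ in stage I, and let $\chi=d=0$ in stage II. For
$x\in\mathbb R^M$ and $a\in\mathbb R$ define
\begin{equation}\label{H}
\begin{aligned}
H(t,x,a)=a+\sum_m\Bigl[\,&\frac13k\Bigl(x_m-a+\frac d{18}\Bigr)
+\frac16k\Bigl(x_m-a-\frac d9-w\Bigr)\\
&+g_s\Bigl(x_m-a+\frac{s(E-t)}2\Bigr)
+\chi g_\sigma\Bigl(x_m-a+\frac{\sigma d}2\Bigr)\Bigr],
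\end{aligned}
\end{equation}
and $\Psi(t,x)=\min_aH(t,x,a)$. The function $H$ is strictly convex in $a$ and
tends to infinity as $a\to\pm\infty$. So the minimizer is unique and continuous
in $x$. Passing from stage I to stage II at $t=D$ can only decrease $\Psi$.

At the minimizer, denote by $p_m,q_m,\beta_m,\gamma_m$ the derivatives in $x_m$
of the four terms in the bracket. Put
$$
\alpha_m=p_m+q_m,\qquad\lambda_m=\alpha_m+\beta_m+\gamma_m.
$$
The equation $\partial H/\partial a=0$ and \eqref{g} give
\begin{equation}\label{lam}
\sum_m\lambda_m=1,\qquad 0\le\alpha_m\le\frac12,\qquad
\alpha_m\le\lambda_m\le\alpha_m+2\varepsilon.
\end{equation}
If $q_m>0$, then the argument of the first $k$ exceeds $w$, so $p_m=1/3$. Hence
in all cases
$$
p_m-2q_m=\psi(\alpha_m),\qquad\text{where }\
\psi(\alpha)=\min\{\alpha,1-2\alpha\}\ge0.
$$
It follows that
$$
\frac{\partial H}{\partial t}=-\frac\chi{18}\sum_m\psi(\alpha_m)
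-\frac12\sum_m(s\beta_m+\sigma\gamma_m).
$$
The terms with $k$ contribute at most $\varepsilon^2/2$ to
$\partial^2H/\partial x_m^2$, and they contribute only if $x_m-a+d/18>0$. For
such $m$ we have $\gamma_m\ge\varepsilon/2$ in stage I, because $\sigma\ge1/9$,
and $\beta_m\ge\varepsilon/2$ in stage II. By \eqref{lam} there are at most
$2/\varepsilon$ such indices. Together with $g_r''\le rg_r'$, this gives
\begin{equation}\label{heat}
\frac{\partial H}{\partial t}+\frac12\sum_m\frac{\partial^2H}{\partial x_m^2}
\le\frac\varepsilon2-\frac\chi{18}\sum_m\psi(\alpha_m).
\end{equation}

{\it Step 2: the choice of a block.} At a grid point $t$ compute the weights for
$x=X(t)$, and number the messages so that $\lambda_1\ge\lambda_2\ge\ldots$\ .
Write the next increment of $X$ as $\sqrt h\,\zeta$, so that each $\zeta_m$ is
standard normal. We choose the block so that, given the past,
\begin{equation}\label{bal}
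\frac12\E\Bigl(\sum_m\lambda_m\zeta_m\Bigr)^2
\le\frac\varepsilon2+\frac\chi{18}\sum_m\psi(\alpha_m).
\end{equation}
For a block of signs the left-hand side is $(\sum_m\lambda_mv_m)^2/2$. There are
three cases.

1. Let $\lambda_1\ge1/2$. Message 1 sends $+1$ and all others send $-1$ for a
time $h$. By \eqref{lam}, the left-hand side is
$(2\lambda_1-1)^2/2\le8\varepsilon^2\le\varepsilon/2$.

2. Let $\lambda_1<1/2$ in stage II. Use the block of Lemma 3 balanced for the
weights $\lambda_m$. The left-hand side is zero.

3. Let $\lambda_1<1/2$ in stage I. We show that there are signs with
$$
\Bigl|\sum_m\lambda_mv_m\Bigr|\le b:=\min\{\lambda_3,1-2\lambda_1\}\le\frac13.
$$
Setting message 1 against all others gives $1-2\lambda_1$. To get at most
$\lambda_3$, put messages 1 and 2 on opposite sides, and add each further
message to the side that is currently lighter. Since $\lambda_1<1/2$, the side
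of message 2 catches up at some point. From then on the difference never exceeds
$\lambda_3$.

For $m=1,2,3$, formula \eqref{lam} gives
$\psi(\alpha_m)\ge\min\{\lambda_m-2\varepsilon,1-2\lambda_m\}\ge b-2\varepsilon$.
Therefore
$$
\frac{b^2}2\le\frac b6\le\frac\varepsilon3+\frac1{18}\sum_m\psi(\alpha_m),
$$
and \eqref{bal} holds in this case too.

{\it Step 3: the change of the potential.} Keep $a$ at its minimizing value for
$(t,x)$. Then the increment of $\Psi$ over the block is at most
$$
\Delta H=H(t+h,x+\sqrt h\,\zeta,a)-H(t,x,a).
$$
Within a stage the derivatives of $H$ of orders one to three are bounded, and
$\partial^2H/\partial x_i\partial x_j=0$ for $i\ne j$. In particular
$|\Delta H|\le c\sqrt h\,(1+\|\zeta\|)$ for $h\le1$. Taylor's formula gives,
conditionally on the past,
$$
\E e^{\Delta H}=1+h\Bigl[\frac{\partial H}{\partial t}
+\frac12\sum_m\frac{\partial^2H}{\partial x_m^2}
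+\frac12\E\Bigl(\sum_m\lambda_m\zeta_m\Bigr)^2\Bigr]+O(h^{3/2}).
$$
The constants here depend on $M,s,\varepsilon$ and $k$, but not on $t$, $x$ or
the block. By \eqref{heat} and \eqref{bal}, the bracket is at most
$\varepsilon$. So $\E e^{\Delta H}\le e^{2\varepsilon h}$ for all small enough
$h$. Iterating over the blocks, we obtain
\begin{equation}\label{iter}
\E e^{\Psi(E,X(E))}\le e^{\Psi(0,0)+2\varepsilon E}.
\end{equation}

{\it Step 4: the initial and final values.} At $t=0$, $x=0$, take $a=G$. The
terms with $k$ vanish, since $G\ge D/18$. The inequality
$g_r(x)\le(\varepsilon/r)e^{rx}$ gives $Mg_r(-L/r)\le\varepsilon/r$. Hence
\begin{equation}\label{init}
\Psi(0,0)\le G+2\varepsilon/s.
\end{equation}

At $t=E$, order the coordinates as $x_1\ge x_2\ge\ldots$ and put
$U=\sum_{m\ge2}e^{x_m}$. For any $a$, let $a'=\max\{a,x_2\}$. The terms with $k$
for $m=1,2$ add up to at least $a'-a-2w$. Also $g_s$ is increasing, and
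$g_s(x)\ge(\varepsilon/2)e^x$ for $x\le0$. Therefore
\begin{equation}\label{fin}
H(E,x,a)\ge a'-2w+\frac\varepsilon2Ue^{-a'}\ge\ln\frac{\varepsilon U}2-2w.
\end{equation}
By \eqref{ml}, maximum likelihood decoding has error probability
$e^{-L-E/2}\E U$, where $U$ is evaluated at $x=X(E)$. Now \eqref{up} follows
from \eqref{iter}--\eqref{fin}. $\triangle$

\section{Proof of Theorem 1}

Recall that $E=An=2Cn$. First let $1\le\kappa\le3/2$, and write
$$
F_{\rm sp}(R)=(\sqrt C-\sqrt R)^2,\qquad F_{\rm lin}(R)=\frac{3+\kappa}9A-8R.
$$

{\it Achievability.} Apply Lemma 4 with $M=\lceil e^{Rn}\rceil$,
$s=\sqrt{R/C}$ and $\varepsilon=n^{-1/3}$, for large $n$. The last four terms in
\eqref{up} are $O(n^{2/3})$. The first expression in the maximum $G$ gives the
exponent
$$
R+C-R/s-sC=F_{\rm sp}(R).
$$
If $s\ge1/9$, the second expression is not larger than the first, so
$F_{\rm sp}(R)$ is achieved. If $s<1/9$, the second expression gives the exponent
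$$
R+C-9R-(3-2\kappa)C/9=F_{\rm lin}(R),
$$
so $\min\{F_{\rm sp}(R),F_{\rm lin}(R)\}$ is achieved. We have
$$
F_{\rm sp}(R)-F_{\rm lin}(R)=\frac C9\bigl[(1-9s)^2-(2\kappa-2)\bigr].
$$
For $s\le1/9$ this is nonnegative exactly when $R\le R_\kappa$. Thus the
right-hand side of \eqref{main} is achieved at every rate.

\medskip
{\it Converse.} Since $\Phi^{-1}(1-1/M)\sim\sqrt{2\ln M}$, the Proposition shows
that the exponent is at most $F_{\rm sp}(R)$. It remains to show that it is at
most $F_{\rm lin}(R)$ for $R\le R_\kappa$. We adapt the straight-line argument
of Shannon, Gallager and Berlekamp \cite{SGB,Ber}. The transmission is cut
according to the energy that each message has spent, rather than at a fixed time.

Let $0<R'<R\le R_\kappa$ and $E_1=162R'n$. For $0\le z\le1$ we have
$(1-z)^2\le1-z^2$. With $z=\sqrt{2\kappa-2}$ this gives
$E_1<(3-2\kappa)E=3E-2T$. So the numbers $E'=E-E_1$ and $T'=T-E_1$ satisfy
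$$
0<E'\le T'\le3E'/2.
$$

Take any code satisfying \eqref{norm}, with error probability $P$. If a signal
has spent less than $E_1$ by time $T$, continue it with the value $1$ until it
has spent $E_1$. Inequality \eqref{ml} remains valid for the extended signals.
Let $\tau_m$ be the first time at which $u_m$ has spent $E_1$. Then
$E_1\le\tau_m\le2T$ and, as in \S\,2, $X_m(\tau_m)\sim\mathcal N(0,E_1)$ under
$\Q$.

Call the message $m$ \emph{good at the integer time $j$} if
$$
\lceil\tau_m\rceil=j,\qquad X_m(\tau_m)\ge E_1/9,\qquad
X_m(j)-X_m(\tau_m)\ge-2.
$$
This event belongs to $\F_j$. The energy spent between $\tau_m$ and
$\lceil\tau_m\rceil$ is at most $1$. So a message that is good at $j$ has
\begin{equation}\label{good}
\ln Z_m(j)\ge\frac{E_1}9-2-\frac{E_1+1}2=-\frac{7E_1}{18}-\frac52.
\end{equation}
By Chebyshev's inequality, applied conditionally on $\F_{\tau_m}$, each message
is good at some $j$ with $\Q$-probability at least
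$\frac34\Phi(-\sqrt{E_1}/9)$. There are at most $2T+1$ possible values of $j$.
Hence for some nonrandom $j$ the number $\nu$ of messages good at $j$ satisfies
$$
\E\nu\ge\frac{3M\Phi(-\sqrt{E_1}/9)}{4(2T+1)}=e^{(R-R')n+o(n)}.
$$
In particular $\E\lfloor\nu/3\rfloor\ge(\E\nu-2)/3\ge1$ for all large $n$,
uniformly in the code.

Condition on $\F_j$ and form $\lfloor\nu/3\rfloor$ disjoint triples of good
messages. After time $j$ a good message has energy at most $E'$. Its signal also
vanishes after time $j+T'$: if it was extended, it stops at $\tau_m\le j$, and
otherwise it stops by time $T\le j+T'$. So Lemma 2, with $E'$ and $T'$, applies
conditionally to the ratios $Z_m/Z_m(j)$ in each triple. Summing the medians
over the triples and using \eqref{ml} and \eqref{good}, we get
$$
MP\ge\frac{e^{-7E_1/18-5/2}\,e^{-(3E'+T')/9}}{3+4\sqrt T}
=\frac{e^{E_1/18-(3E+T)/9-5/2}}{3+4\sqrt T}.
$$
Since $E_1/18=9R'n$, the exponent is at most $(3+\kappa)A/9+R-9R'$. Letting
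$R'\to R$ proves \eqref{main}.

\medskip
For fixed $M\ge3$, apply Lemma 4 with $s=\varepsilon=n^{-1/3}$. Then
$G=D/18+o(n)$, and the exponent $(3+\kappa)A/9$ is achieved. By \eqref{low3} it
cannot be exceeded. This proves \eqref{zero} for $\kappa\le3/2$.

For $\kappa>3/2$ all assertions follow from the case $\kappa=3/2$ and the
Proposition, because $\Pe$ does not increase with $\kappa$. $\triangle$

\bigskip
\hfill{\large\sl APPENDIX}

\medskip
{\bf Proof of Theorem 3.} A discrete-time code is a code for \eqref{chan} with
signals that are constant on unit intervals. So the converse follows from
\eqref{zero}. For achievability we may assume that $\kappa\le3/2$. In the
normalization \eqref{norm}, one channel use lasts a time $\kappa A$.

Use the strategy of \S\,5 with three changes.

1. The step $h$ is a fixed even multiple of $\kappa A$. The energies $D$ and
$E-D$ of the two stages are rounded down to multiples of $h$. This does not
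affect the exponent.

2. Each of the at most three nonzero pieces of a block from Lemma 3 is shortened
to a multiple of $\kappa A$. The block stays balanced, and each message loses at
most $3\kappa A$ of energy in it.

3. The terms $g_s$ and $g_\sigma$ are omitted from \eqref{H}. Since $M\ge3$, the
minimum over $a$ is still attained, and we take the smallest minimizer.

Now $\lambda_m=\alpha_m\le1/2$. So Step 2 of \S\,5 holds without its
$\varepsilon$ terms, and in every block
$$
h\frac{\partial H}{\partial t}
+\frac12\E\Bigl(\sum_m\lambda_m\Delta X_m\Bigr)^2\le0.
$$
Since $k''\le\varepsilon^2$,
$$
\Delta H\le h\frac{\partial H}{\partial t}+\sum_m\lambda_m\Delta X_m
+\varepsilon^2\bigl(Mh^2+\|\Delta X\|^2\bigr).
$$
Given the past, the vector $\Delta X$ is centered Gaussian with variances at
most $h$. Hence $\E e^{\Delta H}\le1+o(1)$ as $\varepsilon\to0$, uniformly over
states and blocks. Fix $\varepsilon$ so that this expectation is at most $e$.

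Taking $a=D/18$ gives $\Psi(0,0)\le D/18$. The argument for \eqref{fin} gives
$\Psi(E,x)\ge x_2-2w$, where $x_2$ is the second largest coordinate. There are
$E/h$ blocks, and every message spends at least the energy $E-3\kappa AE/h$. If
the decoder selects the largest $X_m$, the equality in \eqref{ml} yields
$$
\ln P\le-\frac E2+\frac D{18}+\Bigl(\frac{3\kappa A}2+1\Bigr)\frac Eh+2w.
$$
Divide by $n$, let $n\to\infty$, and then let $h\to\infty$. The resulting
exponent is $A/2-(3-2\kappa)A/18=(3+\kappa)A/9$. $\triangle$

\end{document}
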